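# Sharp convergence orders of linear schemes for Lipschitz Randers distances on Cartesian grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Bonnet and Mirebeau approximate Randers distances by the logarithm of the solution to a monotone linear scheme, with grid scale $h$ and relaxation parameter $\varepsilon$. We study how accurate this approach can be for Lipschitz metrics, on the whole grid $h\mathbb Z^d$. Their scheme, defined for $d\in\{2,3\}$, has worst-case order exactly $1/2$, reached for $\varepsilon=h^{3/4}$. The scaling $\varepsilon=h^{2/3}$, which optimizes consistency, yields the order $4/9$. In every dimension $d\ge2$, we construct a monotone linear scheme with a wide stencil whose error at bounded distances is $\mathcal O(h^{4/5}|\ln h|^{2/5})$. Both schemes are pointwise: the equation at a grid point uses the metric at that point only. We prove that no pointwise monotone scheme exceeds the order $4/5$ if it is linear (or more generally convex), depends monotonically on the metric, and has its stencil within unit distance. For stencils of $R\gtrsim|\ln h|$ grid steps, the best worst-case error in this class is $\max\{(h/R)^{2/3},h^{4/5}\}$, up to a logarithmic factor.

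## 1 Introduction

A Randers metric measures travel times in an anisotropic medium with a drift. The associated distance solves a non-linear eikonal equation, but it can also be read from the exponential decay of the solution to a linear equation. In the Riemannian case this idea is due to Varadhan [19], and underlies the numerical methods [8, 18]. Bonnans, Bonnet and Mirebeau [3] extend it to Randers metrics with Lipschitz coefficients. They prove that their scheme converges and is consistent at order $2/3$, but do not estimate the error. We determine this error, and how far it can be reduced by changing the scheme.

Throughout the paper $d\geq 2$, and we consider on $\mathbb R^d$ the metric
$$\mathcal F_x(v):=|v|_{M(x)}+\langle\omega(x),v\rangle,\qquad |v|_M:=\langle v,Mv\rangle^{1/2}.$$
The positive definite matrices $M$ and the vectors $\omega$ are bounded and Lipschitz, $M^{-1}$ is bounded, and $\sup|\omega|_{M^{-1}}<1$. Given a non-empty set of sources $Y\subset h\mathbb Z^d$, we let $\operatorname{dist}(Y,x)$ be the least length $\int\mathcal F_\gamma(\gamma')$ of a path from $Y$ to $x$.

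A *monotone linear scheme* of radius $R$ reads
$$u(x)=\sum_{e\in\mathbb Z^d,\,|e|\le R}a(x,e)\,u(x+he)\ \text{ on }h\mathbb Z^d\setminus Y,\qquad u=1\text{ on }Y,\tag{1}$$
where $a\ge0$ and $\sup_x\sum_ea(x,e)<1$. Its unique bounded solution defines the *numerical distance* $\mathbf u:=-\varepsilon\ln u$. We say that the scheme *has error $\mathcal O(r)$* if
$$|\mathbf u(x)-\operatorname{dist}(Y,x)|\le Cr\,(1+\operatorname{dist}(Y,x))\qquad\text{for all }Y\text{ and all }x\in h\mathbb Z^d.$$
It is *pointwise* if $a(x,\cdot)$ depends on $x$ only through the norm $\mathcal F_x$.

**Contributions.** For small parameters, we obtain the following results.

- The scheme of [3] has error $\mathcal O(\varepsilon^{2/3}+h^2/\varepsilon^2+\varepsilon\ln(\varepsilon/h))$. For one fixed Lipschitz metric, its error is bounded below by a multiple of $\varepsilon^{2/3}+h^2/\varepsilon^2$. See Theorems 3.1 and 3.2.
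- A pointwise monotone linear scheme with Gaussian weights has error $\mathcal O(h^{4/5}|\ln h|^{2/5})$, see Theorem 4.1. Up to logarithms it uses $R=h^{-1/5}$ and $\varepsilon=h^{6/5}$. Thus $\varepsilon\ll h$, whereas [3] requires $\varepsilon\gg h$.
- Every pointwise monotone scheme of radius $R\le h^{-1/3}$, linear or not, has worst-case error at least $C^{-1}(h/R)^{2/3}$. If it is convex and depends monotonically on the metric, then this error is at least $C^{-1}h^{4/5}$ for any $R\le1/h$. See Theorem 5.2, which is our main result.

The exponent $4/5$ balances two effects. A short stencil cannot follow a narrow valley of the metric that is slightly tilted with respect to the grid, which costs $(h/R)^{2/3}$. A long stencil ignores the variation of the metric along its offsets, which costs $hR$. The difficulty is to show that no choice of weights cancels these effects.

**Outline.** We prove two general estimates in §2, and apply them to the scheme of [3] in §3 and to the Gaussian scheme in §4. The order barriers are established in §5, and their proof is independent of §2 to §4. A rough regularity bound is postponed to Appendix A.

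**Remark 1.1** (Earlier work). For Lipschitz data, the standard error bound for monotone non-linear schemes is $\mathcal O(\sqrt h)$, see [7, 14, 17] and the recent discussion in [15]. First order is obtained in [1] under additional regularity. For vanishing viscosity with uniformly convex Hamiltonians, the rate $\varepsilon|\ln\varepsilon|$ is proved in [4, 5]. It relies on semiconcavity, which Lipschitz coefficients do not provide. A correction of relative order $t^{2/3}$, due to a confinement effect similar to the one met here, is known for the logarithm of the heat kernel along a concave boundary [11]. Arithmetic obstructions to monotone schemes with short stencils go back to [16, 12], for second order equations. We know of no earlier convergence rate for the scheme of [3], and of no earlier barrier like Theorem 5.2.

**Remark 1.2** (Scope). Our upper bounds are proved on the whole grid and in exact arithmetic. The barriers are worst-case statements, in which the metric may depend on $h$ and on the scheme. They do not cover non-monotone schemes, post-processing, or equations that sample the metric at several points.

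**Conventions and notations.** The letter $C$ denotes positive constants depending only on $d$ and on the bounds assumed for the metric. "Small" means below a threshold with the same dependence. The closed ball is denoted $\mathbb B(x,r)$. As in [3], bold letters denote logarithmically transformed unknowns.

We call $\varphi$ a *sub-solution of (1) at $x$* if
$$\sum_e a(x,e)\exp\Big(\frac{\varphi(x)-\varphi(x+he)}\varepsilon\Big)\le1 .$$
The solution $u$ is the increasing limit of the iterates of (1) started from the indicator function of $Y$. This has two consequences.

- (P1) If $\varphi$ is a sub-solution outside $Y$, and $\varphi\le0$ on $Y$, then $\varphi\le\mathbf u$.
- (P2) One has $0\le u\le1$, hence $u(x)\ge\sum_ea(x,e)u(x+he)$ at every grid point, including those of $Y$. If $u>0$, then $\mathbf u$ is a sub-solution everywhere.

## 2 Two estimates for Randers distances

Let $m$ be a Lipschitz function with $C^{-1}\le m\le C$, to be chosen for each scheme. We introduce the Legendre conjugate functions
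$$H(x,p):=\frac m2\big(|p-\omega|^2_{M^{-1}}-1\big),\qquad L(x,v):=\frac{|v|_M^2}{2m}+\langle\omega,v\rangle+\frac m2.\tag{2}$$
Note that $H(x,0)\le-C^{-1}$, and that $L(x,v)=\mathcal F_x(v)$ when $|v|_M=m$. Fix a constant $V$ such that $|v|_M=m$ implies $|v|\le V-1$. In this section $r$ is small and $0<\varepsilon\le r^{3/2}$.

### 2.1 A smooth sub-solution

We mollify the distance, as is customary for convex equations [13]. The gap in Jensen's inequality is a variance, as in the commutator identity of [6], and we use it to absorb the Hessian.

**Proposition 2.1.** *Let $K\ge1$. There is $C_K$ such that, for $r\le C_K^{-1}$ and any $Y$, some smooth function $\varphi$ satisfies*
$$\varphi\le0\text{ on }Y,\qquad\varphi\ge\operatorname{dist}(Y,\cdot)-C_Kr\,(1+\operatorname{dist}(Y,\cdot)),$$
$$H(x,\nabla\varphi(x'))+K\varepsilon|\nabla^2\varphi(x'')|+Kr\le0\qquad\text{for all }x\text{ and all }x',x''\in\mathbb B(x,r).\tag{3}$$
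*In addition $|\nabla^k\varphi|\le Cr^{1-k}$ for $1\le k\le4$, with $C$ independent of $K$.*

*Proof.* The function $f:=\operatorname{dist}(Y,\cdot)$ is Lipschitz, and $H(z,\nabla f(z))\le0$ almost everywhere. Let $\zeta$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2/r^2})$, so that $|\nabla\zeta|\le\zeta/r$. Then $g:=f*\zeta$ satisfies $|g-f|\le Cr$ and the announced derivative bounds. Define
$$W(x):=\min_{p}\int|\nabla f(z)-p|^2\,\zeta(x-z)\,dz,$$
where the minimum is attained at $p=\nabla g(x)$. Since $H(x,\cdot)$ is quadratic and uniformly convex,
$$H(x,\nabla g(x'))+C^{-1}W(x')\le\int H(x,\nabla f(z))\,\zeta(x'-z)\,dz\le Cr.$$
Since $\int\nabla\zeta=0$, one has $\nabla^2g=(\nabla f-p)*\nabla\zeta$ for any constant $p$, hence $|\nabla^2g|\le\sqrt W/r$. Also $W(x'')\le \exp(2)\,W(x')$, because $\ln\zeta$ is $r^{-1}$-Lipschitz.

Set $\varphi:=(1-Ar)g-Cr$, where $Ar\le1/2$ and the last term ensures $\varphi\le0$ on $Y$. By convexity, and since $H(x,0)\le-C^{-1}$, the left side of (3) is at most
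$$Cr-\frac{W(x')}{C}-\frac{Ar}C+CK\frac\varepsilon r\sqrt{W(x')}+Kr\ \le\ CK^2\Big(r+\frac{\varepsilon^2}{r^2}\Big)-\frac{Ar}C.$$
As $\varepsilon^2/r^2\le r$, it suffices to take for $A$ a large multiple of $K^2$. □

### 2.2 Tracking a minimal path

The opposite estimate uses the stochastic control interpretation of the logarithmic transformation [10]. We steer a random walk along a minimal path with a linear feedback. The first order cost of this feedback nearly vanishes in expectation, so the path need not be smooth.

**Proposition 2.2.** *Let $0<h,\tau\le r$, and let $\mathbf u:h\mathbb Z^d\to\mathbb R$ have the following properties.*

*(i) $|\mathbf u(z)-\mathbf u(z')|\le C(|z-z'|+r)$ for all grid points $z,z'$.*

*(ii) For each grid point $z$ and each $|v|\le V$, there is a random grid point $Z$, taking finitely many values, such that*
$$|\mathbb E[Z-z+\tau v]|\le C\tau r,\qquad\mathbb E|Z-z+\tau v|^2\le C\tau\varepsilon,\qquad\mathbf u(z)\le\mathbb E\,\mathbf u(Z)+\tau L(z,v)+C\tau r.$$
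*Then $\mathbf u(x)-\mathbf u(y)\le\operatorname{dist}(y,x)+Cr(1+\operatorname{dist}(y,x))$ for all grid points $x,y$.*

*Proof.* Let $\gamma:[0,T]\to\mathbb R^d$ be a minimal path from $y$ to $x$, run backwards and parametrized so that $|\gamma'|_M=m$. Then $T\le C\operatorname{dist}(y,x)$. Let $n:=\lfloor T/\tau\rfloor$, $x_k:=\gamma(k\tau)$ and $v_k:=(x_k-x_{k+1})/\tau$. All sums below range over $0\le k<n$. By Jensen's inequality,
$$\sum\tau L(x_k,v_k)\le\operatorname{dist}(y,x)+CTr.\tag{4}$$

We construct random grid points $X_k$, starting from $X_0:=x$, such that $\xi_k:=X_k-x_k$ obeys $|\xi_k|\le\sqrt r$. Given $X_k$, draw $Z_k$ according to (ii) with $z=X_k$ and $v=v_k+\xi_k/\sqrt r$. With $\alpha:=\tau/\sqrt r\le 1$, we have
$$\xi_k^+:=Z_k-x_{k+1}=(1-\alpha)\xi_k+\nu_k,$$
where $\nu_k$ has conditional mean $\mathcal O(\tau r)$ and conditional second moment $\mathcal O(\tau\varepsilon)$. If $|\xi_k^+|\le\sqrt r$, set $X_{k+1}:=Z_k$. Otherwise, let $X_{k+1}$ be a grid point closest to $x_{k+1}$.

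Let $J_k:=|X_{k+1}-Z_k|$. In the second case $|\xi_{k+1}|\le|\xi_k^+|/2$ and $\sqrt r/2\le J_k\le2|\xi_k^+|$. In both cases, therefore,
$$|\xi_{k+1}|^2+\tfrac14\sqrt r\,J_k\le|\xi_k^+|^2,\qquad\mathbf u(Z_k)\le\mathbf u(X_{k+1})+CJ_k,$$
where the second bound uses (i). Taking expectations gives
$$\mathbb E|\xi_{k+1}|^2+\tfrac14\sqrt r\,\mathbb EJ_k\le(1-\alpha)\mathbb E|\xi_k|^2+C\tau r^{3/2},$$
$$|\mathbb E\xi_{k+1}|\le(1-\alpha)|\mathbb E\xi_k|+C\tau r+\mathbb EJ_k.$$
Since $\xi_0=0$, induction and summation yield
$$\mathbb E|\xi_k|^2\le Cr^2,\qquad\sum\mathbb EJ_k\le CTr,\qquad\sum\alpha|\mathbb E\xi_k|\le CTr.\tag{5}$$

The vector $\partial_vL(x_k,v_k)$ is bounded and deterministic, so that
$$\tau\,\mathbb EL\big(X_k,v_k+\xi_k/\sqrt r\big)\le\tau L(x_k,v_k)+C\alpha|\mathbb E\xi_k|+C\tau\,\mathbb E\big[|\xi_k|+|\xi_k|^2/r\big].$$
Summing the last inequality of (ii) along the walk, and using (4) and (5), we obtain $\mathbf u(x)\le\mathbb E\,\mathbf u(X_n)+\operatorname{dist}(y,x)+CTr$. Finally $\mathbb E\,\mathbf u(X_n)\le\mathbf u(y)+Cr$, by (i) and (5). □

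## 3 The scheme based on Selling's decomposition

In this section $d\in\{2,3\}$, and $\delta:=h/\varepsilon$ is small. We choose $m:=2/(1-|\omega|_{M^{-1}}^2)$ and $D:=\frac m2M^{-1}$, so that $H(x,p)=|p|_D^2-2\langle D\omega,p\rangle-1$. In the notation of [3], $A_b=D$ and $b=-D\omega$.

Selling's decomposition reads $D(x)=\sum_i\rho_i(x)e_ie_i^\top$, with weights $\rho_i\ge0$ and integer offsets $|e_i|\le C$, see [3, Theorem 3.8]. The scheme of [3] is
$$\mathcal Lu(x):=u(x)+\sum_{e\in\{\pm e_i\}}\beta_e\,\big(u(x)-u(x+he)\big)=0,\qquad\beta_{\pm e_i}:=\rho_i\big(\delta^{-2}\pm\delta^{-1}\langle\omega,e_i\rangle\big).\tag{6}$$
It has the form (1), with $a=\beta/(1+\sum_e\beta_e)$.

**Theorem 3.1** (Error estimate). *If $r:=\varepsilon^{2/3}+\delta^2+\varepsilon\ln(1/\delta)$ is small, then (6) has error $\mathcal O(r)$.*

**Theorem 3.2** (Sharpness). *Let $\mathcal F_x(v)=c(x)|v|$, where $c(x)^2:=1+\min\{|x_2|,1\}$, and let $Y=\{0\}$. For all small $\varepsilon$ and $\delta$,*
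$$\max_{x\in\mathbb B(0,3)\cap h\mathbb Z^d}|\mathbf u(x)-\operatorname{dist}(0,x)|\ge C^{-1}(\varepsilon^{2/3}+\delta^2).$$

The quantity $\varepsilon^{2/3}+h^2/\varepsilon^2$ is always at least $h^{1/2}$. It has this order when $\varepsilon=h^{3/4}$, and the order $h^{4/9}$ when $\varepsilon=h^{2/3}$. In both cases the logarithmic term of Theorem 3.1 is negligible. The proof of Theorem 3.2 is local, so it also applies on the bounded domains of [3], provided they contain $\mathbb B(0,3)$.

### 3.1 Error estimate

Sub-solutions of (6) are characterized by $\mathcal S\varphi\le0$, where $\mathcal S\varphi:=-\exp(\varphi/\varepsilon)\,\mathcal L\exp(-\varphi/\varepsilon)$. Assume that $|\nabla^k\varphi|\le C\varepsilon^{1-k}$ for $1\le k\le4$, on a ball containing the stencil of $x$. Then $w:=\exp(-\varphi/\varepsilon)$ obeys $|\nabla^kw|\le C\varepsilon^{-k}w(x)$ on the convex hull of the stencil. A Taylor expansion of the centered differences of $w$ gives, as in [3, Proposition 3.13],
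$$\mathcal S\varphi(x)=H(x,\nabla\varphi(x))-\varepsilon\operatorname{Tr}(D\nabla^2\varphi(x))+\mathcal O(\delta^2).\tag{7}$$

*Proof of Theorem 3.1.* By (7), the function of Proposition 2.1 is a sub-solution when $K$ is a large constant. The lower bound on $\mathbf u$ follows from (P1).

For the upper bound we apply Proposition 2.2, with $y\in Y$. The positivity of $u$ and property (i) follow from (P2) and Lemma A.1. To check (ii), fix $z$ and $|v|\le V$, and introduce
$$\begin{aligned}H_\delta(p)&:=\sum_e\beta_e\big(\exp(-\delta\langle p,e\rangle)-1\big)-1\\&=2\sum_i\rho_i\Big(\frac{\cosh(\delta\langle p,e_i\rangle)-1}{\delta^2}-\langle\omega,e_i\rangle\frac{\sinh(\delta\langle p,e_i\rangle)}\delta\Big)-1.\end{aligned}$$
On bounded sets, $H_\delta=H(z,\cdot)+\mathcal O(\delta^2)$ in the $C^1$ norm. Let $p:=\partial_vL(z,v)$ and $\pi_e:=\beta_e\exp(-\delta\langle p,e\rangle)$. Then $-\delta\sum_e\pi_ee=\nabla H_\delta(p)=v+\mathcal O(\delta^2)$.

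In the inequality $\mathcal S\mathbf u(z)\le0$, bound each exponential below by its tangent at the point $-\delta\langle p,e\rangle$. This yields
$$\frac1\varepsilon\sum_e\pi_e\big(\mathbf u(z)-\mathbf u(z+he)\big)\le\langle p,\nabla H_\delta(p)\rangle-H_\delta(p)=L(z,v)+\mathcal O(\delta^2).$$
Since $\sum_e\pi_e\le C\delta^{-2}$, we can fix $\tau:=\varepsilon\delta^2/C$ so that the numbers $\tau\pi_e/\varepsilon$ have sum at most one. Let $Z:=z+he$ with these probabilities, and $Z:=z$ otherwise. Then $\mathbb E[Z-z]=-\tau v+\mathcal O(\tau\delta^2)$ and $\mathbb E|Z-z|^2\le C\tau\varepsilon$. Together with the last display, this proves (ii). □

### 3.2 An example

*Proof of Theorem 3.2.* Here $D=c^{-2}\mathrm{Id}$, and the offsets with non-zero weight are those of the canonical basis. Let $\eta$ be the maximum to be estimated, and let $\sigma:=40(\eta+\varepsilon)$. We may assume $\sigma\le1$. Write $t:=x_2$, and let $y,y'$ be the first two vectors of the canonical basis.

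*Along the valley.* The gradient of $x_1+\int_0^{|t|}\sqrt{\min\{\theta,1\}}\,d\theta$ has norm $c$. Hence $\operatorname{dist}(0,x)\ge x_1+\frac23|t|^{3/2}$ on $\mathbb B(y,\frac12)$, with equality at $y$. Define
$$\varphi(x):=x_1+\psi(t)-\sigma|x-y|^2,\qquad\psi(t):=\tfrac13\big((\sigma^2+t^2)^{3/4}-\sigma^{3/2}\big).$$
One has $0\le\psi\le|t|^{3/2}/3$, $\psi'^2\le|t|/4$ and $\psi''\ge\frac14(\sigma+|t|)^{-1/2}$. Formula (7) applies, since $\sigma\ge\varepsilon$.

At a grid point closest to $y$, one has $\varphi-\mathbf u\ge-\eta-\varepsilon$. Where $\frac14\le|x-y|\le\frac12$, one has $\varphi-\mathbf u\le\eta-\sigma/16$, which is smaller. Thus $\varphi-\mathbf u$ attains its maximum over the grid points of $\mathbb B(y,\frac12)$ at some $z\in\mathbb B(y,\frac14)$. By monotonicity $\mathcal S\varphi(z)\ge\mathcal S\mathbf u(z)=0$. With $\ell:=\sigma+|z_2|$, formula (7) gives at $z$
$$0\le|\nabla\varphi|^2-c^2-\varepsilon\Delta\varphi+C\delta^2\le C(\sigma+\delta^2)-\tfrac34\ell-\tfrac14\varepsilon\ell^{-1/2}.$$
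Since $\ell+\varepsilon\ell^{-1/2}\ge\varepsilon^{2/3}$, we obtain $\varepsilon^{2/3}\le C(\sigma+\delta^2)$.

*Across the valley.* One has $\operatorname{dist}(0,x)\le\operatorname{dist}(0,y')+\sqrt2\,|x-y'|$. Equality holds at $x=2y'$, because $c$ depends only on $t$. Let $\varphi$ now denote this upper bound plus $\sigma|x-2y'|^2$. As above, $\mathbf u-\varphi$ attains its maximum over the grid points of $\mathbb B(2y',\frac12)$ at some $z\in\mathbb B(2y',\frac14)$, where therefore $\mathcal S\varphi(z)\le0$. The Hessian of $\varphi$ is bounded near $z$, so
$$0\ge2\,\mathcal S\varphi(z)=\sum_{i=1}^d\frac{2\big(\cosh(\delta\,\partial_i\varphi(z))-1\big)}{\delta^2}-2+\mathcal O(\varepsilon)\ge C^{-1}\delta^2-C\sigma.$$

The two estimates give $\varepsilon^{2/3}+\delta^2\le C(\eta+\varepsilon)$, and the term $C\varepsilon$ is absorbed by the left side. □

## 4 A Gaussian scheme

We now take as weights the short time kernel of the linear equation with frozen coefficients. Gaussian kernels are commonly used together with Varadhan's formula [18]. Here the relevant offsets lie far in the tail of the kernel, at a distance of order $\tau\gg h$. The scheme thus behaves like a semi-Lagrangian method with a large time step $\tau$, whose numerical viscosity $h^2/\tau$ is classical [9].

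Choose $m:=(\det M)^{1/d}$ in (2), so that $Q:=M/m$ has determinant one. Given $\tau>0$, set
$$N:=C_1|\ln h|,\qquad\varepsilon:=Nh^2/\tau,\qquad R:=(V+1)\tau/h,$$
where $C_1$ is a large constant, and define
$$a(x,e):=(2\pi N)^{-d/2}\exp\Big(-\frac\tau\varepsilon\,L\Big(x,-\frac{he}\tau\Big)\Big),\qquad|e|\le R.\tag{8}$$

**Theorem 4.1.** *If $\tau$ is small and $Nh\le\tau$, then for small $h$ the weights (8) define a pointwise monotone linear scheme with error $\mathcal O(\varepsilon^{2/3}+\tau)$. In particular, the choice $\tau=h^{4/5}|\ln h|^{2/5}$ yields the error $\mathcal O(h^{4/5}|\ln h|^{2/5})$.*

### 4.1 Gaussian sums

**Lemma 4.2.** *Let $g_\nu(y):=(2\pi\nu)^{-d/2}\exp(-|y|_Q^2/(2\nu))$. If $C_1$ is large and $h$ is small, then for all $y\in\mathbb R^d$ and $N\le\nu\le2N$,*
$$\Big|\sum_eg_\nu(e-y)-1\Big|\le h^4,\qquad\Big|\sum_e(e-y)g_\nu(e-y)\Big|\le h^4,\qquad\sum_e|e-y|^2g_\nu(e-y)\le CN.$$
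*The sums may range either over $\mathbb Z^d$ or over $\mathbb Z^d\cap\mathbb B(y,N)$.*

*Proof.* By the Poisson summation formula,
$$\sum_{e\in\mathbb Z^d}g_\nu(e-y)=\sum_{k\in\mathbb Z^d}\exp\big(-2\pi^2\nu|k|^2_{Q^{-1}}\big)\cos(2\pi\langle k,y\rangle).$$
Differentiating once and twice in $y$, we find that the three full sums equal the corresponding integrals up to $\mathcal O(\exp(-N/C))$. The terms with $|e-y|>N$ also contribute $\mathcal O(\exp(-N/C))$. It remains to choose $C_1$ large. □

Since $L$ is quadratic in its second argument, for any $v$ and with $y:=-\tau v/h$ one has
$$a(x,e)=g_N(e-y)\exp\Big(\frac{h\langle\partial_vL(x,v),e-y\rangle-\tau L(x,v)}\varepsilon\Big).\tag{9}$$
Take for $v$ the minimizer of $L(x,\cdot)$, and note that $\tau/\varepsilon\ge N$. We obtain
$$\sum_ea(x,e)\le(1+h^4)\exp(\tau H(x,0)/\varepsilon)\le1/2.$$
The scheme is therefore of the form (1).

### 4.2 Error estimate

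*Proof of Theorem 4.1.* Let $r:=\varepsilon^{2/3}+C_2\tau$, where $C_2\ge V+1$ is a large constant.

*Lower bound.* Let $\varphi$ be given by Proposition 2.1, and fix a grid point $x$. Let $B\le C/r$ be the maximum of $|\nabla^2\varphi|$ on $\mathbb B(x,r)$. On the ball $|\xi|\le r$, which contains all the vectors $he$, consider
$$\Phi(\xi):=\tau L(x,-\xi/\tau)+\varphi(x+\xi)-\varphi(x).$$
One has $\nabla^2\Phi\succeq(1-\theta)Q/\tau$, where $\theta:=C\tau B$. We fix $C_2$, independently of $K$, so that $\theta\le1/2$. If $\xi_*=-\tau v$ minimizes $\Phi$ on the ball, then
$$\Phi(\xi)\ge\Phi(\xi_*)+(1-\theta)\frac{|\xi-\xi_*|_Q^2}{2\tau}.$$
By Fenchel's inequality and (3),
$$\Phi(\xi_*)=\int_0^\tau\big(L(x,v)-\langle\nabla\varphi(x-sv),v\rangle\big)\,ds\ge-\int_0^\tau H(x,\nabla\varphi(x-sv))\,ds\ge K\tau(\varepsilon B+r).$$
Lemma 4.2 with $\nu=N/(1-\theta)$ now yields
$$\sum_ea(x,e)\exp\Big(\frac{\varphi(x)-\varphi(x+he)}\varepsilon\Big)\le\exp\Big(-K\tau B-\frac{K\tau r}\varepsilon\Big)(1-\theta)^{-d/2}(1+h^4).$$
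Since $(1-\theta)^{-d/2}\le\exp(d\theta)$ and $\tau r/\varepsilon\ge h$, the right side is at most one when $K$ is a large constant. We conclude by (P1).

*Upper bound.* If $|he|\le\tau$, then $a(x,e)\ge\exp(-C\tau/\varepsilon)$. By (P2), $u$ is thus positive, and $|\mathbf u(z)-\mathbf u(z')|\le C\tau$ whenever $|z-z'|\le\tau$. Chaining this bound gives property (i) of Proposition 2.2.

For (ii), fix $z$ and $|v|\le V$, and let $y:=-\tau v/h$. The points $e\in\mathbb Z^d\cap\mathbb B(y,N)$ belong to the stencil, since $N\le\tau/h$. Among them, let $Z:=z+he$ with probability $g_N(e-y)/\Sigma$, where $\Sigma=1+\mathcal O(h^4)$ is the normalizing constant. The two moment bounds follow from Lemma 4.2 and $Nh^2=\tau\varepsilon$.

Finally, keep only these offsets in the sub-solution inequality for $\mathbf u$ at $z$, insert (9), and apply Jensen's inequality:
$$\mathbf u(z)-\mathbb E\,\mathbf u(Z)-\tau L(z,v)\le-\langle\partial_vL(z,v),\mathbb E[Z-z+\tau v]\rangle-\varepsilon\ln\Sigma\le Ch^4.$$
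This proves (ii), and Proposition 2.2 concludes the proof. □

## 5 Order barriers

The barriers already hold for isotropic metrics $\mathcal F_x(v)=c(x)|v|$, where $c:\mathbb R^d\to[1,2]$ is $1$-Lipschitz. We consider only these metrics in this section, so constants depend only on $d$.

**Definition 5.1.** A *pointwise monotone scheme* of scale $h$ and radius $R$ is a family $(G_c)_{1\le c\le2}$ of real functions of $(q_e)_{e\in\mathbb Z^d,\,|e|\le R}$, non-decreasing in each variable. A function $\varphi$ is a sub-solution at $x$ if
$$G_{c(x)}\big((\varphi(x)-\varphi(x+he))_e\big)\le0.$$
The numerical distance $\mathbf u$ is the supremum of the real functions on $h\mathbb Z^d$ which are sub-solutions outside $Y$ and non-positive on $Y$. The scheme is *convex* if the sets $\{G_c\le0\}$ are convex, and *ordered* if they are non-decreasing in $c$. Its *worst-case error* is
$$\mathcal E:=\sup_{c(\cdot),\,Y,\,x}\frac{|\mathbf u(x)-\operatorname{dist}(Y,x)|}{1+\operatorname{dist}(Y,x)}.$$

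We assume no consistency, and no regularity with respect to $c$ or $h$. A pointwise scheme (1), with any $\varepsilon>0$, corresponds to $G_c(q)=\sum_ea_c(e)\exp(q_e/\varepsilon)-1$. The two definitions of $\mathbf u$ agree, by (P1) and because $-\varepsilon\ln(u+\kappa)$ is a sub-solution for every $\kappa>0$.

Such a scheme is always convex. It is ordered if its weights do not increase with $c$, which is the case for (6) and (8). The usual upwind and semi-Lagrangian schemes, with the metric frozen at $x$, are also convex and ordered.

**Theorem 5.2** (Order barriers). *Consider a pointwise monotone scheme of small scale $h$ and of radius $1\le R\le1/h$.*

*(a) If $R\le h^{-1/3}$, then $\mathcal E\ge C^{-1}(h/R)^{2/3}$.*

*(b) If the scheme is convex and ordered, then $\mathcal E\ge C^{-1}h^{4/5}$.*

**Corollary 5.3.** *Let $h$ be small and $C|\ln h|\le R\le1/h$. The infimum $\mathcal E^*$ of the worst-case errors of convex and ordered pointwise monotone schemes of radius $R$ satisfies*
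$$C^{-1}\le\frac{\mathcal E^*}{\max\{(h/R)^{2/3},\,h^{4/5}\}}\le C|\ln h|^{2/3},$$
*and the upper bound is achieved by a linear scheme.*

*Proof.* Combine Theorem 5.2 with Theorem 4.1, applied with $\tau=\min\{hR/(V+1),\,h^{4/5}\}$. □

The rest of this section proves Theorem 5.2. Let $\eta:=\mathcal E+h$, which we may assume to be small. A function $T$ with $T(0)=0$ is called *$c$-admissible* if $G_c((-T(he))_e)\le0$. Thus $\varphi$ is a sub-solution at $z$ if and only if $\varphi(z+\cdot)-\varphi(z)$ is $c(z)$-admissible. Admissibility is preserved when $T$ is increased on the stencil.

We first use the accuracy of the scheme to produce admissible functions. We then assemble them into a sub-solution which grows too fast along a valley.

### 5.1 Admissible linear functions

The next lemma runs the usual contact argument [2] backwards, deducing a form of consistency from accuracy.

**Lemma 5.4.** *There is a constant $C_0$ with the following property. Let $f\in C^1(\mathbb R^d)$ satisfy $f(0)=0$, $|\nabla f|=c(\cdot)$ and $\langle\nabla f,n\rangle\ge1$, for some unit vector $n$. Let $x_0$ be a grid point closest to $9n$, and let $O:=\{x;\ |x|<40,\ f(x)>0\}$. If*
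$$\varphi-\min\{f,3\}\ge\varphi(x_0)-f(x_0)+C_0\eta\quad\text{on }O,\tag{10}$$
*then $\varphi$ is a sub-solution at some grid point.*

*Proof.* Let $Y:=h\mathbb Z^d\setminus O$, and note that $8\le f(x_0)\le20$. A path from $Y$ to $x_0$ starts where $f\le0$ or where $|x|\ge40$. Hence $\operatorname{dist}(Y,x_0)\ge f(x_0)$.

From any $x\in O$, gradient descent reaches $\{f=0\}$ along a path of length $f(x)$. Moving further by $Ch$ in the direction $-n$, and rounding to the grid, we reach $Y$. Hence $\operatorname{dist}(Y,\cdot)\le f+Ch$ on $O$.

By definition of $\mathcal E$, there is therefore a function $\mathbf v$, which is a sub-solution at the grid points of $O$, such that
$$\mathbf v(x_0)\ge f(x_0)-C\eta,\qquad\mathbf v\le\operatorname{dist}(Y,\cdot)+C\eta\ \text{ on }O\cap h\mathbb Z^d.$$
Let $z$ maximize $\mathbf v-\varphi$ on $O\cap h\mathbb Z^d$. If the stencil of $z$ meets $Y$, then $\operatorname{dist}(Y,z)\le2hR\le2$, and thus $\mathbf v(z)\le\min\{f(z),3\}+C\eta$. For large $C_0$, (10) then contradicts the maximality of $z$.

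The stencil of $z$ is thus contained in $O$, and $\varphi(z)-\varphi(z+he)\le\mathbf v(z)-\mathbf v(z+he)$ for all $|e|\le R$. The result follows by monotonicity. □

**Corollary 5.5.** *Let $c\in[1,2]$. The function $\langle p,\cdot\rangle$ is $c$-admissible if $|p|\le c-C_0\eta$, and it is not if $|p|>(1+\eta)c$.*

*Proof.* Use the constant metric $c$, and write $p=\nu cn$ with $|n|=1$ and $\nu\ge0$. In the first case, let $f:=c\langle n,\cdot\rangle$ and $\varphi:=\nu f$. The left side of (10) is at least $-3(1-\nu)$, and the right side is at most $-8(1-\nu)+C_0\eta$. Since $1-\nu\ge C_0\eta/2$, Lemma 5.4 applies.

Conversely, if $\langle p,\cdot\rangle$ is admissible, then with $Y=\{0\}$ we get $\langle p,x\rangle\le\mathbf u(x)\le(1+\eta)c|x|+\eta$ on the grid. This implies $|p|\le(1+\eta)c$. □

### 5.2 Admissible concave functions

For a convex and ordered scheme, a concave term can be added in the direction of propagation. This expresses that an accurate scheme makes little use of long offsets. Let $s$ and $t$ denote the coordinates along two orthonormal vectors $n$ and $n'$.

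**Proposition 5.6.** *Assume that the scheme is convex and ordered. Let $\sigma$ be small, with $\sigma\ge160(200+C_0)\eta$. Then there is $\lambda\in[1,7/4]$ such that*
$$\lambda s+\mu t-s^2/160\quad\text{is $c$-admissible for all }|\mu|\le\sqrt\sigma\text{ and all }c\in[\lambda+2\sigma,2].\tag{11}$$

*Proof.* Let $\Lambda(s):=7/4-s/20$ on $[0,10]$, extended continuously by constants. Choose $J:=\lfloor4/\sigma\rfloor$ intervals $I_j\subset[4,8]$ of length $\sigma$ with disjoint interiors, and let $\lambda_j:=\max_{I_j}\Lambda-\sigma$.

Fix $\mu\in\{-\sqrt\sigma,\sqrt\sigma\}$. Call $j$ *bad* if $\lambda_js+\mu t-s^2/160$ is not $(\lambda_j+2\sigma)$-admissible. We claim that fewer than $J/2$ indices are bad. Granting this, some index $j$ is bad for neither sign of $\mu$. Then (11) holds with $\lambda=\lambda_j$, since the scheme is convex and ordered.

Assume for contradiction that at least $J/2$ indices are bad. On each bad interval $I_j$, let $\beta(s)$ be the distance from $s$ to $\partial I_j$ divided by $40$. Let $\beta:=0$ elsewhere. Then $\int\beta\ge(J/2)\sigma^2/160\ge\sigma/160$. Define
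$$f:=\int_0^s\Lambda+\mu t,\qquad c:=|\nabla f|=\sqrt{\Lambda(s)^2+\sigma},\qquad\varphi:=f-\int_0^s\beta+4\eta s.$$
The function $c$ is $1$-Lipschitz, with values in $[1,2]$.

Let us check (10). Where $s\le4$ in $O$, its left side is at least $4\eta s\ge-160\eta$. Where $s>4$ in $O$, one has $f\ge5-40\sqrt\sigma\ge4$, and the left side is non-negative. The right side is at most $-\sigma/160+(40+C_0)\eta\le-160\eta$. By Lemma 5.4, $\varphi$ is a sub-solution at some grid point $z$.

The function $\varphi$ is concave, with $\partial_s^2\varphi\le-1/40$ for $0\le s\le10$. In particular $\langle\nabla\varphi(z),\cdot\rangle$ is $c(z)$-admissible. If $\beta$ vanished at $s(z)$, then at this point
$$|\nabla\varphi|^2=(\Lambda+4\eta)^2+\sigma\ge c^2+10\eta>(1+\eta)^2c^2,$$
contradicting Corollary 5.5. Hence $s(z)$ lies in a bad interval $I_j$.

On this interval $\Lambda$ varies by $\sigma/20$, and $\beta\le\sigma/80$. It follows that $c(z)\le\lambda_j+2\sigma$, and that $\lambda':=\partial_s\varphi(z)$ belongs to $[\lambda_j,2]$. For $|\xi|\le1$,
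$$\varphi(z+\xi)-\varphi(z)\le\lambda's(\xi)+\mu t(\xi)-s(\xi)^2/80.$$
The right side is therefore $(\lambda_j+2\sigma)$-admissible. So is $\mu t$, by Corollary 5.5. Their convex combination with weights $\lambda_j/\lambda'\ge1/2$ and $1-\lambda_j/\lambda'$ is admissible as well, and it lies below $\lambda_js+\mu t-s^2/160$. Thus $j$ is not bad, a contradiction. □

### 5.3 A tilted valley

*Proof of Theorem 5.2.* Define $\sigma$ and $\rho$ by
$$960\,\rho\,\sigma^{3/2}=h,\qquad\text{with }\rho=R\text{ in case (a)},\qquad\rho h=1440\,\sigma\text{ in case (b)}.\tag{12}$$
Then $\sigma$ is a constant multiple of $(h/R)^{2/3}$ or of $h^{4/5}$ respectively. In both cases $\sigma\to0$ and $\sigma/h\to\infty$ as $h\to0$, uniformly in $R$, and $\rho\ge1$ for small $h$. It therefore suffices to prove $\sigma\le C\eta$, and we may assume $\sigma\ge160(200+C_0)\eta$.

Let $\theta\in(0,\pi/2)$ satisfy $\sin\theta=1/(4\rho)$, and choose the coordinates
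$$s:=x_1\cos\theta+x_2\sin\theta,\qquad t:=x_2\cos\theta-x_1\sin\theta.$$
In case (b), take $\lambda$ from Proposition 5.6. In case (a), take $\lambda:=1$ and note that, by Corollary 5.5,
$$\lambda s+\mu t\quad\text{is $c$-admissible for all }|\mu|\le\sqrt\sigma\text{ and all }c\in[\lambda+2\sigma,2].\tag{13}$$
Consider the metric and the function
$$c(x):=\lambda+2\sigma+\min\{|t|,5\sigma\},\qquad\varphi(x):=(\lambda+3\sigma)s+\psi(t).$$
Here $\psi$ is the convex $C^1$ function equal to $t^2/(20\sqrt\sigma)$ for $|t|\le10\sigma$, and affine on each side of this interval. In particular $|\psi'|\le\sqrt\sigma$. We claim that $\varphi$ is a sub-solution at every grid point $z$.

*Outside the valley.* If $|t(z)|\ge5\sigma$, then $|\nabla\varphi(z)|\le\lambda+4\sigma\le c(z)-C_0\eta$. The claim follows from Corollary 5.5 and the convexity of $\varphi$.

*Inside the valley.* Let $t_0:=t(z)$ satisfy $|t_0|<5\sigma$, and define
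$$\Gamma(t):=\psi(t_0+t)-\psi(t_0)-\psi'(t_0)t,\qquad\alpha:=12\rho\sigma=\frac h{80\sqrt\sigma},$$
where the last equality is (12). The function $\Gamma$ is convex and non-negative, and equals $t^2/(20\sqrt\sigma)$ for $|t|\le5\sigma$. Hence
$$\Gamma(t)\ge2\alpha|t|\qquad\text{whenever }|t|\ge h/2.\tag{14}$$
Let $\xi=he$ be a vector of the stencil, and let $s,t$ now denote its coordinates. Since $\xi_2=s\sin\theta+t\cos\theta$ and $\alpha\sin\theta=3\sigma$, one has
$$\varphi(z+\xi)-\varphi(z)=\lambda s+\mu t+\big[\alpha\xi_2+\Gamma(t)\big],\qquad\mu:=\psi'(t_0)-\alpha\cos\theta.$$
The number $\mu$ does not depend on $\xi$. It satisfies $|\mu|\le\sqrt\sigma$, because $|\psi'(t_0)|\le\sqrt\sigma/2$ and $h\le\sigma$. We bound the bracket from below in two regimes.

- *Short offsets, $|s|\le\rho h$.* If $\xi_2=0$, the bracket is non-negative. Otherwise $|\xi_2|\ge h$, since $\xi$ is a grid vector. Then $|t|\ge|\xi_2|-h/4\ge\frac34|\xi_2|$, and the bracket is non-negative by (14).
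- *Long offsets, $|s|>\rho h$.* These occur only in case (b). By (14), $\alpha|t|\le\Gamma(t)+\alpha h/2\le\Gamma(t)+6\sigma|s|$. Since $\alpha|\xi_2|\le3\sigma|s|+\alpha|t|$, the bracket is at least $-9\sigma|s|$. This is at least $-s^2/160$, because $|s|>1440\sigma$.

The claim now follows from (13) in case (a), and from (11) in case (b).

Since $\varphi(0)=0$, the numerical distance from $Y=\{0\}$ satisfies $\mathbf u\ge\varphi$. At a grid point $x$ closest to $(\cos\theta,\sin\theta,0,\dots,0)$ we obtain
$$\mathbf u(x)\ge\lambda+3\sigma-Ch,\qquad\operatorname{dist}(0,x)\le\lambda+2\sigma+Ch\le2.$$
Therefore $\sigma\le3\mathcal E+Ch\le C\eta$, as required. □

## 6 Conclusions

For Lipschitz Randers metrics on the whole grid, the scheme of [3] has worst-case order $1/2$, obtained with $\varepsilon=h^{3/4}$. Pointwise monotone schemes with bounded stencils cannot exceed the order $2/3$. Convex and ordered ones cannot exceed $4/5$ with any stencil within unit distance, and a linear scheme attains this order up to a logarithm. Within this class, linearity therefore costs at most a logarithmic factor.

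Our results concern accuracy at a given grid scale, not computation time. The Gaussian scheme has about $R^d$ entries per row, and its solution spans a very large dynamic range. We leave open whether the logarithmic factor is necessary, whether Theorem 5.2(b) holds without the convexity and order assumptions, and how to extend the upper bounds to domains with boundary.

## References

[1] M. Akian and S. Liu. Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem. arXiv:2407.06969, 2024.

[2] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.*, 4:271–283, 1991.

[3] J. F. Bonnans, G. Bonnet, and J.-M. Mirebeau. A linear finite-difference scheme for approximating Randers distances on Cartesian grids. *ESAIM Control Optim. Calc. Var.*, 28:45, 2022. Statements are numbered as in the preprint hal-03125879v2.

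[4] L.-P. Chaintron and S. Daudin. Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton-Jacobi equations. arXiv:2506.13255, 2025.

[5] M. Cirant and A. Goffi. Convergence rates for the vanishing viscosity approximation of Hamilton-Jacobi equations: the convex case. Preprint, 2025.

[6] P. Constantin, W. E, and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.*, 165:207–209, 1994.

[7] M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton-Jacobi equations. *Math. Comp.*, 43:1–19, 1984.

[8] K. Crane, C. Weischedel, and M. Wardetzky. Geodesics in heat: A new approach to computing distance based on heat flow. *ACM Trans. Graph.*, 32(5):152, 2013.

[9] M. Falcone and R. Ferretti. *Semi-Lagrangian Approximation Schemes for Linear and Hamilton-Jacobi Equations*. SIAM, 2014.

[10] W. H. Fleming. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.*, 4:329–346, 1978.

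[11] P. Hsu. Short-time asymptotics of the heat kernel on a concave boundary. *SIAM J. Math. Anal.*, 20:1109–1127, 1989.

[12] M. Kocan. Approximation of viscosity solutions of elliptic partial differential equations on minimal grids. *Numer. Math.*, 72:73–92, 1995.

[13] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields*, 117:1–16, 2000.

[14] J.-M. Mirebeau. Riemannian fast-marching on Cartesian grids, using Voronoi's first reduction of quadratic forms. *SIAM J. Numer. Anal.*, 57:2608–2655, 2019.

[15] J.-M. Mirebeau and Y. Mouheb. A narrow band method for non-causal discretizations of anisotropic eikonal equations, with adaptive width, sub- and super-solution construction, and quasi-linear complexity. arXiv:2611.17947, 2026.

[16] T. S. Motzkin and W. Wasow. On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *J. Math. Physics*, 31:253–259, 1953.

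[17] A. Shum, K. Morris, and A. Khajepour. Convergence rate for the ordered upwind method. arXiv:1601.02885, 2016.

[18] J. Solomon, F. de Goes, G. Peyré, M. Cuturi, A. Butscher, A. Nguyen, T. Du, and L. Guibas. Convolutional Wasserstein distances: Efficient optimal transportation on geometric domains. *ACM Trans. Graph.*, 34(4):66, 2015.

[19] S. R. S. Varadhan. On the behavior of the fundamental solution of the heat equation with variable coefficients. *Comm. Pure Appl. Math.*, 20:431–455, 1967.

## A A rough Lipschitz bound

This appendix uses the notations of §3. The argument merges the barrier functions of [3, §4.2 and §4.3]. It relies on the following consequence of the spanning property of Selling's decomposition [3, Proposition 4.11]: for each point $z$, there is a basis of $\mathbb Z^d$ made of Selling offsets whose weights are at least $C^{-1}$ throughout $\mathbb B(z,C^{-1})$.

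**Lemma A.1.** *Let $\varepsilon$ and $\delta$ be small. If $u\ge0$ and $\mathcal Lu\ge0$ on $h\mathbb Z^d$, then for all grid points $x,z$,*
$$u(x)\ge u(z)\exp\big(-C|x-z|/\varepsilon-C\ln(1/\delta)\big).$$

*Proof.* We may assume $z=0$ and $x\ne0$. For $\mu\ge1$, let
$$w(x):=(h/|x|)^\mu\exp(-\mu|x|/\varepsilon),\qquad q:=|x|^{-1}+\varepsilon^{-1},\qquad n:=x/|x|.$$
Then
$$\frac{\nabla w}w=-\mu qn,\qquad\frac{\nabla^2w}w=\mu^2q^2nn^\top+\mathcal O(\mu q^2),\qquad\frac{\nabla^3w}w=\mathcal O(\mu^3q^3).$$
If $h\mu q$ is small, a Taylor expansion gives, with $\Theta:=\varepsilon\mu q\ge\mu$,
$$\mathcal Lw/w\le1+C\Theta-\Theta^2\big(C^{-1}-C/\mu-Ch\mu q\big).$$
For $|x|\ge Ah$ one has $hq\le A^{-1}+\delta$. Fix $\mu$ large, and then $A$ large, in particular larger than the stencil radius. For small $\delta$ we obtain $\mathcal Lw(x)\le0$ whenever $|x|\ge Ah$.

Next let $e$ belong to the basis recalled above. On $\mathbb B(0,C^{-1})$ one has $\beta_{\pm e}\ge C^{-1}\delta^{-2}$, while $1+\sum\beta\le C\delta^{-2}$. Thus $\mathcal Lu(x)\ge0$ implies $u(x)\ge C^{-1}u(x\pm he)$ there. Each grid point of $\mathbb B(0,Ah)$ is joined to the origin by a bounded number of such steps. Hence $u\ge\kappa u(0)$ at these points, for some constant $\kappa>0$.

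Suppose that $\kappa u(0)w-u$ takes a positive value on $h\mathbb Z^d\setminus\{0\}$. Since $u\ge0$ and $w$ vanishes at infinity, it has a positive maximum there. Since $w\le1$, this maximum lies outside $\mathbb B(0,Ah)$. At that point $\mathcal L(\kappa u(0)w-u)>0$ by (6), a contradiction.

Therefore $u\ge\kappa u(0)w$. The result follows from $\ln(|x|/h)\le|x|/\varepsilon+\ln(1/\delta)$. □
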